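# A Sharp Correlation Threshold for Time-Invariant Incentive Designs with Four or More Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a policy maker who rewards a large population of learning agents, without knowing their learning rule, to stabilize an exogenous system (ES) driven by their choices. Certório, Martins, La and Arcak solved this problem for rules that are Nash stationary, δ-passive and positively correlated. We ask how far these hypotheses can be weakened for finite-dimensional, time-invariant, locally Lipschitz payoff mechanisms. Under their conditions on the ES, with a locally Lipschitz Lyapunov gradient, one mechanism globally stabilizes the target for every Nash stationary rule with nonnegative correlation. Our main result is a matching lower bound for interior targets and four or more strategies. If the correlation may be negative by an arbitrarily small relative amount, then no such mechanism, of any dimension, makes a given equilibrium even locally asymptotically stable for all the rules. For three strategies and an interior target, we use the Hopf map to prove the weaker statement that Nash stationarity alone is insufficient.

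## I. Introduction

A policy maker who influences an epidemic or an ecosystem through incentives seldom knows how the agents respond to them. It is therefore useful to have one payoff mechanism that works for a whole class of learning rules. Certório, Martins, La and Arcak [1] constructed such a mechanism for a broad family of *exogenous systems* (ESs). It makes the ES, the population and its own internal state converge to a prescribed equilibrium, with bounds that hold at all times.

Their theorem asks that the rule be Nash stationary, δ-passive and positively correlated. Nash stationarity fixes the equilibria, and the other two properties supply a Lyapunov function. Since the policy maker measures the whole state and is free to choose the mechanism, one might expect a better design to need neither property. A design with strong damping, in particular, might be expected to tolerate agents who occasionally move slightly against the payoffs.

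We show that δ-passivity can be removed and that the correlation may be zero. With four or more strategies and an interior target, however, no time-invariant design has any margin beyond that.

### A. Contributions

All mechanisms in this paper are finite-dimensional, time-invariant and locally Lipschitz. They may depend on the entire state and on the model of the ES. Let $\mathcal R_\varepsilon$ be the class of Nash stationary rules whose correlation is negative by a relative amount of at most $\varepsilon$ (Definition 2).

- Under the conditions of [1] on the ES, with a locally Lipschitz Lyapunov gradient, one mechanism achieves global asymptotic stability for all of $\mathcal R_0$ (Theorem 1). It retains the transient bound of [1].
- With at least four strategies and any $\varepsilon>0$, no mechanism makes a given interior equilibrium asymptotically stable for all of $\mathcal R_\varepsilon$. If the ES has a convex state space, global convergence to an interior target is also impossible, even when the mechanism's state only has to be ultimately bounded (Theorem 2 and Corollary 1). This is our main result.
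- With three strategies, no mechanism makes a given interior equilibrium asymptotically stable for all Nash stationary rules (Theorem 3). With two strategies, Theorem 1 covers all of these rules.

We do not determine the exact threshold for three strategies.

## II. Related Works

Fox and Shamma [2] introduced δ-passivity. It was used to design incentives for epidemics in [3], and [1] extended that method to other ESs.

Later work replaced δ-passivity of the rule by counterclockwise dissipativity of the mechanism [4], or combined the two [5]. The closest positive result is due to Jeng and Martins [6], who give rule-independent Lyapunov functions for anticipatory mechanisms. The convergence theorems in [4]–[6] assume Nash stationarity and positive correlation. Our Theorem 1 combines a quadratic version of the function in [6] with the ES term of [1], and observes that the correlation need not be strict. Its purpose is to show that the lower bound is attained.

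The necessity results in [7], [8] fix a learning model and look for a payoff mechanism or game that destabilizes it. Incentive design reverses this order, because the mechanism is chosen first and the rule is adversarial. We know of no earlier lower bound for this problem that covers all time-invariant mechanisms.

Our proofs draw on several classical ideas. Degree conditions for stabilization go back to [9], [10], and the passage from a nonzero degree to a periodic response follows the continuation method [11]. Trapping a nonvanishing flow in small closed orbits is the idea behind Wilson's plugs [12]. The homotopy in Lemma 4 comes from [9], and Kvalheim [13] used its parametric form to detect unstable members of families of vector fields. Alexander and Yorke [14] used the homotopy class of a loop of rotations in bifurcation theory.

## III. Population Games and Learning Rules

We use the model of [1]. There are $n$ strategies, and the population state $x$ lies in the simplex $\mathbb X\subset\mathbb R^n$. Let $\mathbb T:=\{v\in\mathbb R^n\mid \mathbf 1^\top v=0\}$, and let $\tilde p$ be the orthogonal projection of $p$ onto $\mathbb T$. Norms are Euclidean. Interiors and balls are taken relative to the affine hull of $\mathbb X$ in the $x$-variable.

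A *learning rule* is a bounded Lipschitz map $\tau:\mathbb X\times\mathbb R^n\to\mathbb R^{n\times n}_{\ge0}$. Under the payoff vector $p$, the population follows $\dot x=V(x,p)$, where

$$V_i(x,p):=\sum_{j=1}^n\big(x_j\tau_{ji}(x,p)-x_i\tau_{ij}(x,p)\big).$$

We call $V$ the *field* of the rule. The ES is $\dot y=f(y;x)$, where $f$ is locally Lipschitz and solutions remain in a set $\mathbb Y\subset\mathbb R^m$. A *mechanism* is a system

$$\dot q=G(y,x,q),\qquad r=H(y,x,q),\qquad q\in\mathbb R^d,$$

with $G,H$ locally Lipschitz and $d\ge0$ arbitrary. The payoff is $p=r-c$, where $r$ is the reward and $c$ is the vector of intrinsic costs.

Writing $w:=(y,q)$, $g:=(f,G)$ and $h:=H-c$, the closed loop is

$$\dot x=V(x,h(z)),\qquad \dot w=g(z),\qquad z:=(x,w)\in\mathbb Z:=\mathbb X\times\mathbb Y\times\mathbb R^d. \tag{1}$$

**Definition 1.** Let $\mathscr M(p):=\arg\max_{x\in\mathbb X}p^\top x$. A rule is *Nash stationary* (NS) if $V(x,p)=0$ exactly when $x\in\mathscr M(p)$. It is *positively correlated* (PC) if $p^\top V(x,p)>0$ whenever $V(x,p)\ne0$.

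The equilibria of (1) are the same for all NS rules.

**Definition 2.** For $\varepsilon\ge0$, the class $\mathcal R_\varepsilon$ consists of the NS rules that satisfy, for all $(x,p)$,

$$p^\top V(x,p)\ \ge\ -\varepsilon\,\|V(x,p)\|\,\min\{\|\tilde p\|,\|V(x,p)\|\}. \tag{2}$$

The class $\mathcal R_0$ contains every rule allowed in [1]. For $0<\varepsilon\le1$, condition (2) limits the violation of PC in two ways. The angle between $V$ and $\tilde p$ exceeds a right angle by at most $\arcsin\varepsilon$, and $p^\top V\ge-\varepsilon\|V\|^2$. A lower bound for $\mathcal R_\varepsilon$ therefore applies to either relaxation separately.

**Example 1.** The saturated Smith rule $\tau_{ij}=\min\{[p_j-p_i]_+,1\}$ is NS and PC [15]. So is the target projection rule $\tau_{ij}=\Pi_j(x+p)$, where $\Pi$ is the projection onto $\mathbb X$ [16]. Its field is $\Pi(x+p)-x$, which equals $\tilde p$ whenever $x+\tilde p\in\mathbb X$.

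We end this section with two lemmas for modifying a rule.

**Lemma 1.** *Let $\tau^0$ be a rule with field $V^0$, and let $\mu>0$. Let $E:\mathbb X\times\mathbb R^n\to\mathbb T$ be bounded and Lipschitz, with $E=0$ whenever $\min_i x_i<\mu$. Then $V^0+E$ is the field of a rule $\tau$ with $|\tau_{ij}-\tau^0_{ij}|\le\sup\|E\|/\mu$.*

*Proof.* Take $\tau_{ij}:=\tau^0_{ij}+[E_j-E_i]_+/(n\max\{x_i,\mu\})$. The added net flow into strategy $i$ is $\frac1n\sum_j(E_i-E_j)=E_i$. ∎

The next lemma inserts a small vortex in a plane orthogonal to a given payoff vector. The population is first slowed down near the vortex, which keeps the Lipschitz constant bounded as the vortex shrinks.

**Lemma 2.** *Let $V^0$ be the field of an NS and PC rule, let $\Lambda\ge1$ be a Lipschitz constant for it, and let $\varepsilon\in(0,1]$. Fix $\bar\xi=(\bar x,\bar p)$ with $v:=V^0(\bar\xi)\ne0$, and put $\eta:=\|v\|/(2\Lambda)$. Suppose that the closed ball $\mathbb B$ of radius $\eta$ about $\bar\xi$ lies in $\operatorname{int}\mathbb X\times\mathbb R^n$, and that $p^\top V^0\ge\beta\|V^0\|$ on $\mathbb B$, with $\beta>0$. Let*

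$$0<4\rho\le\sigma\le\frac{\varepsilon}{9}\min\{\beta,\eta\},\qquad \omega:=\frac{9\sigma}{\varepsilon\rho}. \tag{3}$$

*Let $e_1,e_2\in\mathbb T$ be orthonormal and orthogonal to $\bar p$. Put $J:=e_2e_1^\top-e_1e_2^\top$, and let $\Gamma$ be the circle $\{\bar x+\rho(e_1\cos s+e_2\sin s)\mid s\in\mathbb R\}$.*

*Then some rule in $\mathcal R_\varepsilon$ has a field $V$ with the following properties:*

*(a) $V=V^0$ outside $\mathbb B$, and $\|V-V^0\|\le3\|v\|$ everywhere.*

*(b) $V(x,p)=\omega J(x-\bar x)$ if $\operatorname{dist}(x,\Gamma)\le\rho/4$ and $\|p-\bar p\|\le\sigma/2$.*

*(c) $V$ has a Lipschitz constant that depends only on $\Lambda$ and $\omega$.*

*Proof.* Let $C$ be the set of pairs $\xi=(x,p)$ described in (b). Define

$$\chi(\xi):=\Big[1-\frac4\rho\operatorname{dist}(\xi,C)\Big]_+,\qquad \lambda(\xi):=\min\Big\{1,\frac{\omega\rho+\|\xi-\bar\xi\|}{\eta}\Big\},$$

and, with $u:=\omega J(x-\bar x)$, set

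$$V:=a+b,\qquad a:=(1-\chi)\lambda V^0,\qquad b:=\chi u.$$

By (3), $\sigma\le\omega\rho\le\eta$. On $\mathbb B$ we have

$$\tfrac12\|v\|\le\|V^0\|\le\tfrac32\|v\|. \tag{4}$$

On the support of $\chi$ we have $\operatorname{dist}(x,\Gamma)\le\rho/2$ and $\|\xi-\bar\xi\|\le\sigma$. Hence, on that set,

$$\tfrac12\omega\rho\le\|u\|\le\tfrac32\omega\rho,\qquad \omega\rho\le\|\lambda V^0\|\le6\Lambda\omega\rho. \tag{5}$$

Properties (a) and (b) follow from the definitions and these bounds. By (4), $\lambda V^0$ is $4\Lambda$-Lipschitz. Since $\chi$ is $(4/\rho)$-Lipschitz and $V=\lambda V^0+\chi(u-\lambda V^0)$, (5) gives (c). By Lemma 1, $V$ is the field of a rule.

It remains to check NS and (2). Where $\chi=0$, $V$ is a positive multiple of $V^0$, so both hold. Where $\chi>0$, (4) shows that $x\notin\mathscr M(p)$, and we must prove $V\ne0$ and (2). Since $\bar p^\top b=0$,

$$p^\top V\ge\beta\|a\|-\sigma\|b\|.$$

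If $\|a\|>\|b\|/3$, the right side is positive and we are done. Otherwise, (5) gives $(1-\chi)\omega\rho\le\|a\|\le\omega\rho/2$. Thus $\chi\ge1/2$, and

$$\|V\|\ge\tfrac23\|b\|\ge\tfrac16\omega\rho>0,\qquad p^\top V\ge-\tfrac32\sigma\|V\|.$$

Now $\frac32\sigma=\frac16\varepsilon\omega\rho\le\varepsilon\|V\|$. Also $\|\tilde p\|\ge\beta$ on $\mathbb B$, so $\frac32\sigma\le\varepsilon\|\tilde p\|$. This proves (2). ∎

## IV. Main Results

### A. Nonnegative correlation suffices

Conditions (i)–(iv) below are those of [1]. As there, $y^*(x)$ denotes the unique equilibrium of the ES when the population is held at $x$.

**Theorem 1.** *Let $x^*\in\mathscr M(p^*)$ and $k_1,k_2,k_3>0$. Suppose that $\mathcal U:\mathbb Y\times\mathbb X\to\mathbb R_{\ge0}$ is continuously differentiable, that $\nabla_x\mathcal U$ is locally Lipschitz, and that:*

*(i) $\nabla_y\mathcal U^\top f\le0$ everywhere;*

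*(ii) the sublevel sets of $\mathcal U$ are compact;*

*(iii) for each fixed $x$, the largest invariant set on which $\nabla_y\mathcal U^\top f=0$ is $\{y^*(x)\}$;*

*(iv) $\nabla_x\mathcal U(y^*(x);x)=0$ for all $x$.*

*Then, for every rule in $\mathcal R_0$, the mechanism*

$$\dot q=x-q,\qquad r=c+p^*-k_1\nabla_x\mathcal U(y;x)-k_2(x-x^*)-k_3(x-q) \tag{6}$$

*makes $z^*:=(x^*,y^*(x^*),x^*)$ globally asymptotically stable, and $p(t)\to p^*$.*

*Proof.* The function

$$\mathcal L:=k_1\mathcal U(y;x)+(x^*-x)^\top p^*+\frac{k_2}2\|x-x^*\|^2+\frac{k_3}2\|x-q\|^2$$

has nonnegative terms and compact sublevel sets. Along solutions,

$$\dot{\mathcal L}=k_1\nabla_y\mathcal U^\top f-p^\top V(x,p)-k_3\|x-q\|^2\le0 .$$

Consider a solution defined for all $t\in\mathbb R$ on which $\dot{\mathcal L}=0$. Then $x=q$, so both are constant. Conditions (iii) and (iv) give $y=y^*(x)$ and $p=p^*+k_2(x^*-x)$. By NS,

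$$0\ge(x^*-x)^\top p\ge k_2\|x^*-x\|^2 ,$$

so the solution is the equilibrium $z^*$. LaSalle's principle yields global convergence.

For stability, let $\mathbb K$ be a sublevel set of $\mathcal L$ that is a neighborhood of $z^*$ in $\mathbb Z$. A solution lying in $\mathbb K$ for all $t\in\mathbb R$ has both limit sets equal to $\{z^*\}$. Hence $\mathcal L$ is constant along it, and it equals $z^*$. The forward images of $\mathbb K$ are therefore nested compact sets with intersection $\{z^*\}$. Attraction is thus uniform on $\mathbb K$, and continuous dependence on initial conditions gives stability. ∎

When $n=2$, every NS rule lies in $\mathcal R_0$. Indeed, $V_1$ has no zero on the connected set $\{p_1>p_2,\ x_1<1\}$ and is nonnegative at $x_1=0$, so it is positive on that set. The case $p_2>p_1$ is symmetric.

### B. The lower bound for four or more strategies

The lower bounds do not use conditions (i)–(iv).

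**Definition 3.** The closed loop is *ultimately bounded* on an open set $\mathbb O\subset\operatorname{int}\mathbb Z$ if solutions starting in $\mathbb O$ remain there for all $t\ge0$, and there is a compact set $\mathbb K\subset\mathbb O$ in which each of them eventually stays.

We use the following known fact about the Brouwer degree.

**Fact 1.** *Let $F$ be a locally Lipschitz vector field that is ultimately bounded on a contractible open set $\mathbb O\subset\mathbb R^N$. Then there is a bounded open set $\Omega$, with $\bar\Omega\subset\mathbb O$ and $F\ne0$ on $\partial\Omega$, such that $\deg(F,\Omega,0)=(-1)^N$.*

Indeed, the flow has a compact global attractor in $\mathbb O$ [17], which has a smooth proper Lyapunov function [18]. A positive sublevel set is a deformation retract of $\mathbb O$, and $F$ points inward on its boundary. The Poincaré–Hopf theorem then gives the degree; see also [19].

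The next lemma shows that such a closed loop has a periodic response to some small circular motion of the population, in a plane orthogonal to the nominal payoff.

**Lemma 3.** *Let $n\ge4$, and let $F$ be the vector field (1) for a PC rule with field $V^0$. Let $\Omega$ be bounded and open, with $\bar\Omega\subset\operatorname{int}\mathbb Z$ and $\deg(F,\Omega,0)\ne0$. Let $L\ge1$ be a Lipschitz constant for $g$ and $h$ on a compact neighborhood of $\bar\Omega$. Fix $\omega\ge6\pi L$ and $v\in\mathbb T$ with $0<\|v\|<\min_{\partial\Omega}\|F\|$.*

*For every sufficiently small $\rho>0$ there are a point $\bar z=(\bar x,\bar w)\in\Omega$ and orthonormal vectors $e_1,e_2\in\mathbb T$, orthogonal to $\bar p:=h(\bar z)$, such that:*

*(a) $V^0(\bar x,\bar p)=v$ and $\|g(\bar z)\|\le3L\rho$.*

*(b) For the input*

$$x(t)=\bar x+\rho(e_1\cos\omega t+e_2\sin\omega t), \tag{7}$$

*the solution of $\dot w=g(x(t),w)$, $w(0)=\bar w$, has period $2\pi/\omega$. Moreover, $z(t):=(x(t),w(t))$ satisfies $\|z(t)-\bar z\|\le3\rho$ and $\|h(z(t))-\bar p\|\le3L\rho$.*

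*Proof.* By the bound on $\|v\|$, $\deg(F,\Omega,(v,0))\ne0$. The solutions of $F(z)=(v,0)$ in $\Omega$ form a compact set, on which $h(z)^\top v>0$ by PC. Choose an open set $\Omega'\subset\Omega$ containing them, with $h^\top v>0$ on $\bar\Omega'$. By excision, $\deg(F,\Omega',(v,0))\ne0$.

Since $\dim\mathbb T\ge3$, there are $a_1,a_2\in\mathbb T$ such that $a_1,a_2,v$ are linearly independent. For $z\in\bar\Omega'$, the vectors

$$a_i-\frac{h(z)^\top a_i}{h(z)^\top v}\,v,\qquad i=1,2,$$

are independent and orthogonal to $h(z)$. Orthonormalizing them gives continuous maps $e_1(z),e_2(z)$.

Extend $g$ from the compact neighborhood to an $L$-Lipschitz map on the whole space. Put $T:=2\pi/\omega\le1/(3L)$. For each $\bar z\in\bar\Omega'$, define $x(t)$ by (7) with $e_i=e_i(\bar z)$, and let $w(t)$ be the response from $\bar w$. The map

$$\hat F(\bar z):=\Big(V^0(\bar x,h(\bar z)),\ \frac1T\int_0^Tg(z(t))\,dt\Big)$$

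is continuous. Let $D:=\max_{0\le t\le T}\|g(z(t))-g(\bar z)\|$. On $[0,T]$,

$$\|w(t)-\bar w\|\le T(\|g(\bar z)\|+D). \tag{8}$$

Hence $D\le L\rho+\frac13(\|g(\bar z)\|+D)$, and so

$$\|\hat F(\bar z)-F(\bar z)\|\le D\le\tfrac32L\rho+\tfrac12\|g(\bar z)\|. \tag{9}$$

Take $3L\rho<\min_{\partial\Omega'}\|F-(v,0)\|$. Since $\|g\|\le\|F-(v,0)\|$, (9) gives $\|\hat F-F\|<\|F-(v,0)\|$ on $\partial\Omega'$. The two maps therefore have the same degree at $(v,0)$, and $\hat F(\bar z)=(v,0)$ for some $\bar z\in\Omega'$.

At this point $w(T)=\bar w$ and $\|g(\bar z)\|\le D$. By (9), $\|g(\bar z)\|\le D\le3L\rho$, and (8) gives $\|w(t)-\bar w\|\le2\rho$. For small $\rho$ the solution thus stays in the neighborhood where $g$ was not altered, and all the claimed bounds follow. ∎

**Theorem 2.** *Let $n\ge4$, and consider any ES and any mechanism. Suppose that, for some NS and PC rule $\tau^0$, the closed loop is ultimately bounded on a contractible open set $\mathbb O\subset\operatorname{int}\mathbb Z$.*

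*Then, for every $\varepsilon>0$, there is a rule $\tau\in\mathcal R_\varepsilon$ with $|\tau_{ij}-\tau^0_{ij}|\le\varepsilon$ everywhere, whose closed loop has a sequence of periodic orbits shrinking to an equilibrium in $\mathbb O$. On each of these orbits, $x(t)$ is nonconstant.*

*Proof.* We may assume $\varepsilon\le1$. Let $V^0$ be the field of $\tau^0$, with Lipschitz constant $\Lambda\ge1$, and let $F$ be its closed-loop vector field. Take $\Omega$ from Fact 1 and $L$ as in Lemma 3, and set $\omega:=54L/\varepsilon$.

Let $\mathbb D\subset\operatorname{int}\mathbb X\times\mathbb R^n$ be a compact neighborhood of $\{(x,h(z))\mid z\in\bar\Omega\}$, and let $\mu>0$ be a lower bound for all $x_i$ on $\mathbb D$. Choose $v_0\in\mathbb T\setminus\{0\}$ with $\|v_0\|<\min_{\partial\Omega}\|F\|$ and $3\|v_0\|\le\varepsilon\mu$. Take it small enough that $\mathbb D$ contains the ball of radius $\|v_0\|$ about each $(x,h(z))$, $z\in\bar\Omega$. For $k\ge0$, put

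$$v_k:=4^{-k}v_0,\qquad \eta_k:=\frac{\|v_k\|}{2\Lambda}.$$

By PC and compactness, there is $\beta_k>0$ such that $p^\top V^0\ge\beta_k\|V^0\|$ on the part of $\mathbb D$ where $\|V^0\|\ge\|v_k\|/2$. Choose $\rho_k$ small enough for Lemma 3 with $v=v_k$, and such that

$$\sigma_k:=6L\rho_k\le\frac\varepsilon9\min\{\beta_k,\eta_k\}.$$

Lemma 3 provides a point $\bar z_k$, a plane and a periodic curve $z_k(t)$. Apply Lemma 2 at $(\bar x_k,\bar p_k)$ with this plane. Its angular frequency is $9\sigma_k/(\varepsilon\rho_k)=\omega$, as required. We obtain a field $V^0+E_k$ in which $E_k$ is supported in a ball $\mathbb B_k\subset\mathbb D$.

By (4) and the choice of $v_k$, the balls $\mathbb B_k$ are disjoint. By Lemma 2(c), the maps $E_k$ have a common Lipschitz constant. Hence $E:=\sum_kE_k$ is Lipschitz, and $\|E\|\le3\|v_0\|$. Lemma 1 realizes $V:=V^0+E$ by a rule within $\varepsilon$ of $\tau^0$. This rule lies in $\mathcal R_\varepsilon$, because NS and (2) are pointwise conditions.

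Along $z_k(t)$, the population state is on the $k$th circle and the payoff is within $3L\rho_k=\sigma_k/2$ of $\bar p_k$. By Lemma 2(b), $V$ there equals the velocity of (7). Thus $z_k(t)$ is a periodic solution of (1) with nonconstant $x$.

Finally, $\|F(\bar z_k)\|\le\|v_k\|+3L\rho_k\to0$. A subsequence of $(\bar z_k)$ converges to an equilibrium in $\bar\Omega$, and the corresponding orbits shrink to it. ∎

**Corollary 1.** *Let $n\ge4$, $\varepsilon>0$, $x^*\in\operatorname{int}\mathbb X$ and $y^*\in\operatorname{int}\mathbb Y$.*

*(a) There are no mechanism and $q^*$ for which $(x^*,y^*,q^*)$ is locally asymptotically stable under every rule in $\mathcal R_\varepsilon$.*

*(b) If $\mathbb Y$ is convex, no mechanism has the following property: for every rule in $\mathcal R_\varepsilon$ there is $M$ such that all solutions in $\mathbb Z$ satisfy $(x,y)(t)\to(x^*,y^*)$ and $\limsup_{t\to\infty}\|q(t)\|\le M$.*

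*Proof.* Suppose such a mechanism exists, and take $\tau^0$ from Example 1.

For (a), let $\mathbb O$ be the basin of the equilibrium for the closed loop restricted to $\operatorname{int}\mathbb Z$. It is open and contractible [20], and it contains no other equilibrium. Theorem 2 gives a rule with periodic orbits in every neighborhood of the equilibrium, a contradiction.

For (b), take $\mathbb O=\operatorname{int}\mathbb Z$, which is convex. Each time-$t$ map is continuous and injective and sends $\mathbb Z$ into itself. By invariance of domain it also sends $\mathbb O$ into itself. The closed loop is therefore ultimately bounded on $\mathbb O$, and Theorem 2 gives a solution along which $x$ does not converge. ∎

Part (b) shows that no choice of locally Lipschitz $G$ and $H$ extends the conclusion of [1, Theorem 1] to $\mathcal R_\varepsilon$ in this setting. It also covers mechanisms with internal oscillators or ultimately bounded adaptive gains.

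### C. Three strategies

When $n=3$, the directions in $\mathbb T$ orthogonal to a nonzero $\tilde p$ form a line, which leaves no room for the vortex. We use a different obstruction, based on two known facts. Write $B_\gamma$ and $S_\gamma$ for the closed ball and the sphere of radius $\gamma$ about $0\in\mathbb R^N$. Let $R_\theta$ rotate a fixed plane by the angle $\theta$ and fix its orthogonal complement.

**Fact 2.** *For $N\ge2$, the loop $\theta\mapsto R_\theta|_{S_1}$, $0\le\theta\le2\pi$, is not homotopic to a constant loop in the space of continuous maps $S_1\to S_1$.*

The Hopf construction sends this loop to the $(N-2)$-fold suspension of the Hopf map, which is essential, and sends a constant loop to zero; see [21] and [22, §4.J].

**Fact 3** (Malkin's theorem [23, §56]). *Let $0$ be an asymptotically stable equilibrium of a locally Lipschitz vector field $F$. For every small $\gamma>0$ there is $\Delta>0$ such that solutions of $\dot z=F(z)+e(t)$ with $\|z(0)\|\le\Delta$ and $\|e(t)\|\le\Delta$ satisfy $\|z(t)\|<\gamma$ for all $t\ge0$.*

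**Lemma 4.** *Let $N\ge2$ and $0<\delta'<\delta<\gamma$. Let $F:B_\gamma\to\mathbb R^N$ and $\Theta:[0,1]\times B_\gamma\to\mathbb R$ be Lipschitz, with $\Theta(0,\cdot)=0$ and $\Theta(1,\cdot)=2\pi$. Put $F_\ell(z):=R_{\Theta(\ell,z)}F(z)$.*

*Suppose that, for every $\ell$, each solution of $\dot z=F_\ell(z)$ starting on $S_\delta$ stays in $\{\|z\|<\gamma\}$, and stays in $\{\|z\|<\delta\}$ after any visit to $B_{\delta'}$. Then, for some $\ell$, a solution starting on $S_\delta$ satisfies $\|z(t)\|\ge\delta'$ for all $t\ge0$.*

*Proof.* Suppose not, and let $\phi^\ell_t$ denote the flow. By compactness of $[0,1]\times S_\delta$, there is $t_1>0$ such that $\|\phi_t^\ell(z)\|<\delta$ for all $\ell$, all $z\in S_\delta$ and all $t\ge t_1$. In particular, no point of $S_\delta$ is stationary or periodic.

Since $F_0=F_1$, the maps $F_\ell$ form a loop of maps $S_\delta\to\mathbb R^N\setminus\{0\}$. Deform this loop through $(\phi^\ell_t(z)-z)/t$ as $t$ increases from $0$ to $t_1$. Continue through $(s\phi^\ell_{t_1}(z)-z)/t_1$ as $s$ decreases from $1$ to $0$. None of these maps vanishes. After rescaling, the loop is thus homotopic to the constant loop $-\mathrm{id}$. Taking $\ell=0$ also shows that $F|_{S_\delta}$ is homotopic to $-\mathrm{id}$.

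On the other hand, linear interpolation from $\Theta(\ell,z)$ to $2\pi\ell$ deforms the loop into $R_{2\pi\ell}F$. The homotopy of $F$ then deforms it into $-R_{2\pi\ell}$. Changing sign and normalizing contradicts Fact 2. ∎

Lemma 4 produces a failure at one distance from the equilibrium. Local stability allows the basin to depend on the rule, so we need a single rule that fails at arbitrarily small distances.

**Theorem 3.** *Let $n\ge3$ and $z^*=(x^*,y^*,q^*)\in\operatorname{int}\mathbb Z$, and let $V^0$ be the field of an NS rule. For any ES and any mechanism, there is an NS rule with $\|V\|=\|V^0\|$ everywhere under which $z^*$ is not a locally asymptotically stable equilibrium.*

*Proof.* Translate $z^*$ to $0$, and let $R_\theta$ rotate a plane in $\mathbb T$, leaving $w$ unchanged. Let $\chi:\mathbb X\to[0,1]$ be Lipschitz, equal to $1$ near $x^*$ and supported in $\operatorname{int}\mathbb X$. For a locally Lipschitz $\vartheta:(0,\infty)\to[0,2\pi]$ with $|s\vartheta'(s)|\le4\pi$ almost everywhere, define

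$$V^\vartheta:=R_{\chi(x)\vartheta(\|V^0\|)}V^0,$$

with $V^\vartheta=0$ where $V^0=0$. The bound on $\vartheta'$ makes $V^\vartheta$ Lipschitz, so it is the field of a rule by Lemma 1. Since $\|V^\vartheta\|=\|V^0\|$, that rule is NS.

Assume for contradiction that $0$ is asymptotically stable for all these rules. Let $F$ be the closed-loop vector field for $V^0$, and let $\nu(z):=\|V^0(x,h(z))\|$, so that $\nu(0)=0$. Choose a ball $B_{\gamma_0}\subset\operatorname{int}\mathbb Z$ that lies in the basin for $F$ and on which $\chi=1$. On this ball, the closed loop for $V^\vartheta$ is

$$\dot z=R_{\vartheta(\nu(z))}F(z). \tag{10}$$

Constant functions $\vartheta$ are allowed, so Fact 3 applies to every $R_\theta F$. A small change in $\theta$ is a small disturbance. By compactness, one number $\Delta(\gamma)\in(0,\gamma)$ therefore serves for all $\theta\in[0,2\pi]$.

*Step 1: Choice of scales.* Set $s_1:=1$. Given $s_k$, choose $\gamma_k\le\min\{\gamma_0,1/k\}$ with $\nu\le s_k$ on $B_{\gamma_k}$, and put

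$$\delta_k:=\Delta(\gamma_k),\qquad \delta'_k:=\Delta(\delta_k/2).$$

All solutions of $\dot z=F(z)$ from $S_{\delta_k}$ reach $B_{\delta_k'/2}$ within a common time. By Grönwall's inequality, we can choose $0<s_{k+1}\le\frac14\min\{s_k,\delta'_k\}$ so small that they still reach $\{\|z\|<\delta'_k\}$ under any disturbance of norm at most $4s_{k+1}$.

To a sequence $\boldsymbol\theta=(\theta_1,\theta_2,\dots)$ in $[0,2\pi]$, associate the continuous function $\vartheta$ that equals $\theta_k$ on $[2s_{k+1},s_k]$, is affine on each $[s_{k+1},2s_{k+1}]$, and equals $\theta_1$ above $s_1$. It satisfies $|s\vartheta'(s)|\le4\pi$.

On $B_{\gamma_k}$, the vector field (10) depends only on $\theta_k,\theta_{k+1},\dots$, and it differs from $R_{\theta_k}F$ by at most $4s_{k+1}\le\delta_k'$. Solutions from $S_{\delta_k}$ therefore stay in $\{\|z\|<\gamma_k\}$. After any visit to $B_{\delta'_k}$, they stay in $\{\|z\|<\delta_k/2\}$.

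Let $Z_k$ be the set of sequences for which some solution from $S_{\delta_k}$ satisfies $\|z(t)\|\ge\delta'_k$ for all $t\ge0$. Membership in $Z_k$ does not depend on $\theta_1,\dots,\theta_{k-1}$. By the choice of $s_{k+1}$, no sequence with $\theta_k\in\{0,2\pi\}$ belongs to $Z_k$. The set $Z_k$ is closed in the product topology, because $S_{\delta_k}$ is compact and coordinatewise convergence of sequences gives uniform convergence of the vector fields.

*Step 2: Failure at one scale.* Fix entries $\theta_{k+1},\theta_{k+2},\dots$, all but finitely many of which are zero. Listing only the entries from index $k$ on, consider the path of three straight segments

$$(0,0,\dots)\to(0,\theta_{k+1},\dots)\to(2\pi,\theta_{k+1},\dots)\to(2\pi,2\pi,\dots).$$

All sequences on the path are constant beyond a common index. The angle in (10) is thus jointly Lipschitz in the path parameter and $z\in B_{\gamma_k}$. By Lemma 4, the path meets $Z_k$. The first and third segments do not. Hence some choice of $\theta_k$, together with the given later entries, yields a member of $Z_k$.

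*Step 3: Failure at all scales.* Fix $K$ and set $\theta_j=0$ for $j>K$. Using Step 2, choose $\theta_K,\theta_{K-1},\dots,\theta_1$ in that order. The resulting sequence lies in $Z_1\cap\dots\cap Z_K$. By compactness of the product space, some sequence lies in every $Z_k$. Its rule has solutions that start on $S_{\delta_k}$ and do not converge to $0$, with $\delta_k\to0$. This contradicts asymptotic stability. ∎

## V. Bounds

Mechanism (6) preserves the transient guarantee of [1]. Take $p^*=0$ and $q(0)=x(0)$. Since $\mathcal L$ is nonincreasing, every rule in $\mathcal R_0$ satisfies, for all $t\ge0$,

$$k_1\mathcal U(y(t);x(t))+\frac{k_2}2\|x(t)-x^*\|^2\le\mathcal L_0, \tag{11}$$

where $\mathcal L_0$ is the value of the left side at $t=0$. This is the inequality used in [1] to limit the peak of infections. Gains $k_1,k_2$ selected by that procedure remain valid without δ-passivity.

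The rewards are also bounded independently of the rule. The function $\mathcal L$ controls both quadratic terms, so

$$\|r(t)-c\|\le k_1\max\|\nabla_x\mathcal U\|+\big(\sqrt{2k_2}+\sqrt{2k_3}\big)\sqrt{\mathcal L_0},$$

where the maximum is over the compact set defined by (11).

## VI. Examples

With $p^*=0$, the mechanism of [1] is

$$\dot q=-k_1\nabla_x\mathcal U(y;x)-k_2(x-x^*)-k_3q,\qquad r=c+q. \tag{12}$$

The first example shows that (12) does not reach the threshold. The second shows that, past the threshold, failure can occur far from the target and on an open set of initial conditions.

### A. A rule in $\mathcal R_0$ that destabilizes (12) for all gains

Let $n=3$ and $x^*\in\operatorname{int}\mathbb X$. Take the ES $\dot y=-y$ with $\mathcal U=y^2$, which satisfies (i)–(iv). Let $V^0$ be the target projection field, and let $J$ be a quarter turn of the plane $\mathbb T$. Choose a Lipschitz cutoff $\chi(x,p)\in[0,1]$ that equals $1$ near $(x^*,0)$ and has compact support in the region where $x$ is interior and $V^0=\tilde p$. By Lemma 1,

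$$V:=(1-\chi)V^0+\chi J\tilde p$$

is the field of a rule. This rule lies in $\mathcal R_0$, because $J\tilde p$ is orthogonal to $\tilde p$ and has the same norm.

Identify $\mathbb T$ with the complex plane. Near the equilibrium, $\zeta:=x-x^*$ obeys $\ddot\zeta+k_3\dot\zeta+\mathrm ik_2\zeta=0$ under (12). Since

$$\operatorname{Re}\sqrt{k_3^2-4\mathrm ik_2}>k_3,$$

one characteristic root has positive real part for every choice of positive gains. Mechanism (6) globally stabilizes the same population.

### B. A trap far from the target

Let $n\ge4$ and $\varepsilon\in(0,1]$. Consider an ES as in Theorem 1, and use either (6) with $p^*=0$ or (12). Pick any $\bar x\in\operatorname{int}\mathbb X\setminus\{x^*\}$ with $y^*(\bar x)\in\operatorname{int}\mathbb Y$.

When $x$ is held at $\bar x$, the equilibrium $y^*(\bar x)$ is asymptotically stable, by the argument that ends the proof of Theorem 1. The equation for $q$ is a stable linear filter. Hence $w$ has an asymptotically stable equilibrium $\bar w$. Its payoff $\bar p$ is a positive multiple of $x^*-\bar x$, so $\bar x\notin\mathscr M(\bar p)$.

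Apply Lemma 2 to the saturated Smith rule at $(\bar x,\bar p)$, enlarging $\Lambda$ to make $\mathbb B$ as small as desired. Fix $\sigma$ as in (3). By Fact 3, we can then choose $\rho\le\sigma/4$ so that $\|p(t)-\bar p\|\le\sigma/2$ for all $t$, provided $\|w(0)-\bar w\|<\rho$ and $x(t)$ stays within $2\rho$ of $\bar x$.

By Lemma 2(b), whenever $\operatorname{dist}(x(0),\Gamma)<\rho/4$ and $\|w(0)-\bar w\|<\rho$, the population rotates forever within $2\rho$ of $\bar x$. This happens under a rule in $\mathcal R_\varepsilon$ that agrees with the saturated Smith rule outside an arbitrarily small ball.

## VII. Conclusion

We studied how far the hypotheses of [1] on the learning rule can be relaxed for finite-dimensional, time-invariant, locally Lipschitz mechanisms. For the ESs in Theorem 1, Nash stationarity and nonnegative correlation give global stability and the same transient bound. With four or more strategies and an interior target, the correlation condition cannot be relaxed to (2) for any $\varepsilon>0$.

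For three strategies and an interior target, we proved only that Nash stationarity alone is insufficient. Whether some $\mathcal R_\varepsilon$ with $\varepsilon>0$ can be stabilized in that case remains open. Our lower bounds also do not cover mechanisms that switch, depend explicitly on time, have an unbounded internal state, or are only required to work from one prescribed $q(0)$.
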